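\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Range}{\mathrm{Range}}

\begin{document}
\title{Quadratically Convergent Lagrangian Methods\\ for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ agents minimizes a sum of smooth, possibly non-convex functions of $n$ variables under private equality constraints. Matei and Baras proved that distributed Lagrangian methods converge locally at a linear rate, given independent constraint gradients and second order sufficiency. We show that the same messages and gradient evaluations suffice for superlinear convergence in the number of communication rounds. The agents run a Lagrangian iteration with arbitrary step-sizes and periodically extrapolate each stored scalar from its own past values. With Lipschitz Hessians the convergence is quadratic, and accuracy $\varepsilon$ takes $O(\ln\ln(1/\varepsilon))$ rounds. The only regularity needed is a local error bound, which allows dependent constraints and non-isolated minimizers, and which is also necessary for a uniform linear rate. We further prove that $\ln\ln(1/\varepsilon)$ is optimal. For regular problems with $d$ degrees of freedom, on any graph of diameter $D$, we determine its best coefficient within a factor of six. It has order $(d+D)/\ln(2+d/D)$.
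\end{abstract}

\section{Introduction}

Estimation, control and resource allocation over networks lead to optimization problems in which no agent knows the whole cost or all the constraints. Information crosses one edge per round, so a natural measure of an algorithm is the number of rounds it needs to reach a given accuracy.

Consensus-based methods for convex costs were studied in \cite{NO}. Matei and Baras \cite{MB} treated non-convex costs with local equality constraints. They applied two Lagrangian methods and the method of multipliers to a lifted problem and proved local linear convergence. They pointed out that their analysis gives no superlinear rate, because the lifted minimizers are not regular. The recent work \cite{Ren} on the same problem also obtains a linear rate, under full rank and quadratic growth.

For the \emph{outer} iterations of the method of multipliers, superlinear convergence without regularity is known \cite{FS,IKS}. Those results let the penalty tend to infinity and count each network-wide subproblem as one step, so they give no superlinear rate in rounds. Superlinear distributed methods exist for strongly convex unconstrained problems. They use Hessians, together with flooding \cite{ZYB} or a growing number of consensus steps \cite{Hu}. In centralized optimization, the Levenberg--Marquardt method converges quadratically under a local error bound alone \cite{YF}. Applied to the optimality conditions, it needs second derivatives and a global linear solve. Table \ref{tab} compares these results with ours.

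\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|p{4.1cm}|p{4.5cm}|p{3.9cm}|c|}
\hline
\textbf{Hypotheses}&\textbf{Approach}&\textbf{Rate}&\textbf{Source}\\\hline
full rank, second order sufficiency&(augmented) Lagrangian methods&linear&\cite{MB}\\\hline
full rank, quadratic growth&feedback linearization&linear&\cite{Ren}\\\hline
second order sufficiency, or a noncritical multiplier&method of multipliers, unbounded penalty&superlinear in subproblems&\cite{FS,IKS}\\\hline
strong convexity, no constraints&Newton steps with flooding or repeated consensus&quadratic or superlinear in Newton steps&\cite{ZYB,Hu}\\\hline
error bound&centralized, second derivatives&quadratic&\cite{YF}\\\hline
error bound&Lagrangian steps, local extrapolation&quadratic per $4nN$ rounds&here\\\hline
\end{tabular}
\caption{Convergence rates near a solution}\label{tab}
\end{table}

This paper has two results. The main one (Theorem \ref{thm:main} and Corollary \ref{cor:main}) replaces the linear rate of \cite{MB} by a superlinear rate in rounds, which is quadratic when the Hessians are Lipschitz. It also removes the rank assumption, the second order condition, the penalty and the step-size restriction, leaving only an error bound. The second (Theorems \ref{thm:low} and \ref{thm:up}) finds, up to an absolute constant, the least number of rounds that a deterministic first order algorithm needs on a given graph as $\varepsilon\to0$. To our knowledge both are new.

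Several of our tools have earlier origins. Restarted extrapolation for nonlinear equations is classical, including for divergent iterations \cite{Gek,SFS}. The rigorous proofs of its quadratic convergence known to us, such as \cite{LF}, combine all coordinates of the state and assume an isolated solution and non-degenerate iterates. Recovering a limit from the history of one node is known for \emph{linear} network iterations \cite{SH,Yao}. Controlling the size of the extrapolation weights is due to \cite{SdB,BTd}, and Lemma \ref{lem:ext} uses a commutation argument from adaptive filtering \cite{JN}. Our lower bound is a resisting oracle argument \cite{NY}. Earlier limits on the order of convergence concern one processor \cite{BWW,ASS}, and the $\ln(1/\varepsilon)$ network bounds of \cite{Sca} need unbounded dimension.

Section \ref{sec:prob} describes the problem and Section \ref{sec:alg} the algorithms. Section \ref{sec:lift} studies the lifted problem. Sections \ref{sec:conv} and \ref{sec:opt} state the theorems, which are proved in the Appendix.

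\emph{Notations and definitions}: We write $A'$ for a transpose, $\otimes$ for the Kronecker product and $\one$ for the all-ones vector. The norm $\|\cdot\|$ is Euclidean, and $\|x-Q\|$ is the distance from $x$ to a set $Q$. The columns of $\nabla h$ are the gradients of the components of $h$. The norm $\|\phi\|_{C^3}$ is the supremum of the operator norms of the derivatives of $\phi$ of orders $0$ to $3$. Errors $\eta_t\to0$ converge Q-superlinearly if $\eta_{t+1}=o(\eta_t)$, and Q-quadratically if $\eta_{t+1}=O(\eta_t^2)$.

\section{Problem description}\label{sec:prob}

\subsection{Communication model}

The agents are the $N\ge2$ nodes of an undirected graph $\mathcal G$ of diameter $D$, and $\mathcal N_i$ is the set of neighbors of agent $i$. In each round $k=0,1,\ldots$, every agent evaluates its own functions and their gradients at one point, exchanges messages with its neighbors, and computes locally. Its estimate of the minimizer at the start of round $k$ is $\hat x_{i,k}$.

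Fix weights $s_{ij}>0$. For $\x=(x_1,\ldots,x_N)\in\R^{nN}$, let $\bS\x$ have the blocks $s_{ij}(x_i-x_j)$, $j\in\mathcal N_i$. On a connected graph,
\begin{equation}\label{eq:S}
\Null(\bS)=\{\one\otimes x\mid x\in\R^n\},\qquad \Range(\bS')=\Big\{\mathbf w\ \Big|\ \sum_i w_i=0\Big\}.
\end{equation}

\subsection{Optimization model}

Agent $i$ holds $f_i:\R^n\to\R$ and $h_i:\R^n\to\R^{m_i}$, where $m_i\ge0$. The setting of \cite{MB} is $m_i=1$. With $f=\sum_if_i$, $h=(h_1,\ldots,h_N)$ and $m=\sum_im_i$, the problem is
\[
(\mathtt P_1)\qquad \min_{x\in\R^n}f(x)\quad\text{subject to}\quad h(x)=0 .
\]

\begin{assumption}\label{as:base}
The graph is connected, and all $f_i$ and $h_i$ are twice continuously differentiable.
\end{assumption}

We say that \emph{the Hessians are Lipschitz} if these second derivatives are locally Lipschitz. Let $\cL(x,\mu)=f(x)+\mu'h(x)$, and let $\cK$ be the set of pairs $(x,\mu)$ with $\nabla\cL(x,\mu)=0$.

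\begin{assumption}[Error bound]\label{as:eb}
The pair $(x^*,\mu^*)$ belongs to $\cK$, and there is a constant $C$ such that $\|(x,\mu)-\cK\|\le C\|\nabla\cL(x,\mu)\|$ near $(x^*,\mu^*)$.
\end{assumption}

Put $W=\nabla^2_{xx}\cL(x^*,\mu^*)$. Each convergence theorem of \cite{MB} requires full column rank of $\nabla h(x^*)$ and at least the second order condition
\begin{equation}\label{eq:sosc}
u'Wu>0\quad\text{for all nonzero }u\in\Null(\nabla h(x^*)').
\end{equation}
The following known fact (see \cite{IS}) shows that Assumption \ref{as:eb} is weaker.

\begin{proposition}\label{pr:sosc}
If $w^*=(x^*,\mu^*)\in\cK$ satisfies \eqref{eq:sosc}, then Assumption \ref{as:eb} holds, and every $(x,\mu)\in\cK$ near $w^*$ has $x=x^*$.
\end{proposition}
\begin{IEEEproof}
Let $K=\nabla^2\cL(w^*)$. If $K(u,\nu)=0$, then $\nabla h(x^*)'u=0$ and $u'Wu=0$, so $u=0$. Hence $\mathcal A=w^*+\Null(K)$ equals $\{x^*\}\times(\mu^*+\Null(\nabla h(x^*)))$ and lies in $\cK$. Let $\bar w$ be the projection of $w$ on $\mathcal A$. As $w\to w^*$, we have $\nabla\cL(w)=K(w-\bar w)+o(\|w-\bar w\|)$. Since $w-\bar w\perp\Null(K)$, it follows that $\|w-\mathcal A\|=O(\|\nabla\cL(w)\|)$.
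\end{IEEEproof}

\begin{remark}
Let $f_i(x)=x'Q_ix$ with $Q_i$ symmetric, and $h_i(x)=\|x\|^2-1$. Suppose that the least eigenvalue $\gamma$ of $Q=\sum_iQ_i$ is multiple. At a minimizer, both full rank and \eqref{eq:sosc} fail, but Assumption \ref{as:eb} holds. Indeed, $\nabla_x\cL=2(Q+\sum_i\mu_iI)x$. Its component in the eigenspace of $\gamma$ controls $|\gamma+\sum_i\mu_i|$, its other component controls the distance from $x$ to that eigenspace, and $h(x)$ controls $\|x\|-1$. $\Box$
\end{remark}

\section{Main results}\label{sec:alg}

\subsection{Distributed algorithms}

The first algorithm is built on a rule for scalar sequences. Fix an integer $r\ge2nN$ and a number $R\ge1$. Given $y_0,\ldots,y_{2r}\in\R$, let $\mathcal E_R(y)$ be the $v$-component of any solution of the linear program
\begin{equation}\label{eq:lp}
\min_{p\in\R^{r+1},\,v\in\R}\ \max_{0\le k\le r}\Big|\sum_{j=0}^rp_jy_{k+j}-v\Big|
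\quad\text{subject to}\quad\sum_{j=0}^rp_j=1,\quad\sum_{j=0}^r|p_j|\le R.
\end{equation}

In Algorithm $(\mathtt B_1)$, agent $i$ stores its estimate $x_i\in\R^n$ and multipliers $\mu_i\in\R^{m_i}$ and $\lambda_{ij}\in\R^n$, $j\in\mathcal N_i$. It picks any step-size $\alpha_i>0$. A \emph{cycle} consists of the rounds $k=0,\ldots,2r-1$ of
\begin{equation}\label{eq:it}
\begin{aligned}
x_{i,k+1}&=x_{i,k}-\alpha_i\Big[\nabla f_i(x_{i,k})+\nabla h_i(x_{i,k})\mu_{i,k}+\sum_{j\in\mathcal N_i}(s_{ij}\lambda_{ij,k}-s_{ji}\lambda_{ji,k})\Big],\\
\mu_{i,k+1}&=\mu_{i,k}-\alpha_ih_i(x_{i,k}),\\
\lambda_{ij,k+1}&=\lambda_{ij,k}-\alpha_is_{ij}(x_{i,k}-x_{j,k}).
\end{aligned}
\end{equation}
During a cycle each stored scalar takes $2r+1$ values $y_0,\ldots,y_{2r}$. Its owner then replaces it by $\mathcal E_R(y)$, and the next cycle starts.

Algorithm $(\mathtt B_2)$ serves to show that our lower bound is tight. It assumes that $\nabla h(x^*)$ has full column rank and that $d=n-m\ge1$. The agents relay all evaluations, so an evaluation made in round $k$ is known to everyone at the start of round $k+D$. They begin at a common point $\xi_0$, on which they can agree in $D$ rounds. Let $\Pi(x)$ be the orthogonal projector on $\Null(\nabla h(x)')$, and let $U$ be a commonly chosen orthonormal basis of $\Range(\Pi(\xi_0))$. Define
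\[
Z(x)=\Pi(x)U,\qquad \Psi(x)=\big(h(x),\,Z(x)'\nabla f(x)\big),\qquad \mu(x)=\arg\min_\mu\|\nabla_x\cL(x,\mu)\|.
\]

Epoch $t=0,1,\ldots$ lasts $D+1$ rounds, and the estimate during it is $\xi_t$. In its first round all agents evaluate at $\xi_t$. For $t\ge1$, the other $D$ rounds supply the evaluations for the quotients
\begin{equation}\label{eq:dq}
\frac{\nabla_x\cL\big(\xi_t+\theta_tZ_j(\xi_{t-1}),\mu(\xi_t)\big)-\nabla_x\cL\big(\xi_t,\mu(\xi_t)\big)}{\theta_t},\qquad\theta_t=\|\Psi(\xi_{t-1})\|.
\end{equation}
Here $Z_j$ is column $j$ of $Z$, and $j$ runs through the next $D$ indices of $1,\ldots,d$ in cyclic order. If $\theta_t=0$, the algorithm stops at $\xi_{t-1}$. Let $\ell=\lceil d/D\rceil$. For $t\le\ell$, set $\xi_{t+1}=\xi_t$. For $t>\ell$, let column $j$ of $Y_t$ be the latest quotient with index $j$ from epochs $t-\ell,\ldots,t-1$, and set
\begin{equation}\label{eq:B2}
\xi_{t+1}=\xi_t-J_t^{-1}\Psi(\xi_t),\qquad J_t=[\nabla h(\xi_t),\,Y_t]'.
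\end{equation}
Every agent has the data for \eqref{eq:B2} by the end of epoch $t$. This scheme adapts cyclic column updates \cite{Pol} and one-sided projected Hessians \cite{NOv} to communication delays.

\subsection{Considerations on the distributed algorithms}

With equal step-sizes and plus signs in its last two lines, \eqref{eq:it} is the first Lagrangian method of \cite{MB}. Algorithm $(\mathtt B_1)$ therefore sends the same $2n$ numbers to each neighbor in each round. It uses no Hessians, identifiers or routing. The agents share only $r$ and $R$, and Remark \ref{rem:free} removes the need to tune $R$.

The reversed signs make the linearized iteration self-adjoint, which lets us treat non-isolated minimizers. They also make it unstable. This does not affect the rate, because a cycle has fixed length and the extrapolation locates a fixed point even when the iterates move away from it.

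Like those of \cite{MB}, our convergence results are local and assume exact arithmetic. The required $R$ may be exponential in $nN$, and the region of convergence correspondingly small. Algorithm $(\mathtt B_1)$ has the optimal dependence on $\varepsilon$. We obtain the optimal dependence on $d$ and $D$ only for $(\mathtt B_2)$, which needs identifiers, long messages and a regular problem.

\section{An equivalent problem and its error bound}\label{sec:lift}

Following \cite{MB}, let $\mathbf F(\x)=\sum_if_i(x_i)$ and $\mathbf h(\x)=(h_1(x_1),\ldots,h_N(x_N))$, and consider
\[
(\mathtt P_2)\qquad\min_{\x}\mathbf F(\x)\quad\text{subject to}\quad\mathbf h(\x)=0,\quad\bS\x=0.
\]
For $\z=(\x,\mu,\lambda)$ define
\[
\mathbf L(\z)=\mathbf F(\x)+\mu'\mathbf h(\x)+\lambda'\bS\x,\qquad\G=\nabla\mathbf L,\qquad\cZ=\{\z\mid\G(\z)=0\}.
\]
Iteration \eqref{eq:it} reads $\z_{k+1}=\mathbf M(\z_k)$, where $\mathbf M(\z)=\z-\Lambda\G(\z)$ and $\Lambda$ is the positive diagonal matrix of step-sizes.

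The blocks of $\nabla_{\x}\mathbf L(\one\otimes x,\mu,\lambda)$ sum to $\nabla_x\cL(x,\mu)$. By \eqref{eq:S}, every point of $\cZ$ thus has the form $(\one\otimes x,\mu,\lambda)$ with $(x,\mu)\in\cK$, and every pair in $\cK$ arises in this way. Lifting destroys regularity, but it preserves the error bound.

\begin{proposition}\label{pr:lift}
Let Assumption \ref{as:base} hold and let $\z^*=(\one\otimes x^*,\mu^*,\lambda^*)\in\cZ$. Assumption \ref{as:eb} holds if and only if, for some $C$,
\begin{equation}\label{eq:eb}
\|\z-\cZ\|\le C\|\G(\z)\|\quad\text{for all $\z$ near $\z^*$.}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Suppose that Assumption \ref{as:eb} holds. Take $\z$ near $\z^*$, put $\eta=\|\G(\z)\|$, and let $\bar x$ be the mean of the $x_i$. Since $\|\bS\x\|\le\eta$, we have $\x-\one\otimes\bar x=O(\eta)$. Summing blocks gives $\nabla\cL(\bar x,\mu)=O(\eta)$, so some $(\tilde x,\tilde\mu)\in\cK$ lies within $O(\eta)$ of $(\bar x,\mu)$. The vector $\nabla_\x\mathbf L(\one\otimes\tilde x,\tilde\mu,\lambda)$ is $O(\eta)$, and its blocks sum to zero. It therefore equals $\bS'\delta$ with $\delta=O(\eta)$. The point $(\one\otimes\tilde x,\tilde\mu,\lambda-\delta)$ belongs to $\cZ$ and is within $O(\eta)$ of $\z$.

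Conversely, take $(x,\mu)$ near $(x^*,\mu^*)$. Write $\nabla_\x\mathbf L(\one\otimes x,\mu,\lambda^*)=\frac1N\one\otimes\nabla_x\cL(x,\mu)+\bS'\delta$ with $\delta$ of least norm. Then $\z=(\one\otimes x,\mu,\lambda^*-\delta)$ is near $\z^*$, and $\|(x,\mu)-\cK\|\le\|\z-\cZ\|\le C\|\G(\z)\|\le C\|\nabla\cL(x,\mu)\|$.
\end{IEEEproof}

\section{Convergence analysis of the extrapolated Lagrangian method}\label{sec:conv}

\subsection{Supporting results}

Different scalars use different weights $p$ in \eqref{eq:lp}, and one scalar may reveal little about the dynamics of the network. The next lemma shows that the output is accurate as soon as good weights exist, whether or not the agent finds them.

\begin{lemma}\label{lem:ext}
Let $q\in\R^{r+1}$ satisfy $\sum_jq_j=1$ and $\sum_j|q_j|\le R$. If $|\sum_jq_jy_{k+j}-\bar y|\le\eta$ for $k=0,\ldots,r$, then $|\mathcal E_R(y)-\bar y|\le2R\eta$.
\end{lemma}
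\begin{IEEEproof}
The pair $(q,\bar y)$ is feasible in \eqref{eq:lp}, so an optimal pair $(p,v)$ has objective value at most $\eta$. Now
\[
v-\bar y=\sum_kq_k\Big(v-\sum_jp_jy_{k+j}\Big)+\sum_jp_j\Big(\sum_kq_ky_{k+j}-\bar y\Big),
\]
and each of the two terms is at most $R\eta$ in absolute value.
\end{IEEEproof}

The second lemma is a version of a result of Behling and Iusem \cite{BI}. We prove it in the Appendix under our smoothness assumption.

\begin{lemma}\label{lem:man}
Let Assumption \ref{as:base} and \eqref{eq:eb} hold. Near $\z^*$, the set $\cZ$ is a $C^1$ manifold, the rank of $\nabla^2\mathbf L$ is constant on it, and its tangent space at $\bar\z$ is $\Null(\nabla^2\mathbf L(\bar\z))$.
\end{lemma}

Write $\|\z\|_\Lambda=(\z'\Lambda^{-1}\z)^{1/2}$, and let $\varrho(\z)$ be the distance from $\z$ to $\cZ$ in this norm. Let $\z^+$ be the result of one cycle of $(\mathtt B_1)$ from $\z$, including the extrapolation.

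\begin{proposition}\label{pr:cycle}
Let Assumption \ref{as:base} and \eqref{eq:eb} hold. There are $\bar R\ge1$, a neighborhood $\mathcal U$ of $\z^*$, and a nondecreasing function $\omega$ with $\omega(s)\to0$ as $s\to0$, with the following property. If $R\ge\bar R$, $\z\in\mathcal U$, and $\bar\z\in\cZ$ is nearest to $\z$ in $\|\cdot\|_\Lambda$, then
\begin{equation}\label{eq:cycle}
\|\z^+-\bar\z\|_\Lambda\le R\,\varrho(\z)\,\omega(\varrho(\z)).
\end{equation}
If the Hessians are Lipschitz, one can take $\omega(s)=C_1s$ for a constant $C_1$.
\end{proposition}

\subsection{Lagrangian method with extrapolation - Algorithm $(\mathtt B_1)$}

Let $\z^t$ be the state at the start of cycle $t=0,1,\ldots$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:base} hold, let $\z^*\in\cZ$, and fix any step-sizes $\alpha_i>0$ and any integer $r\ge2nN$.
\begin{enumerate}[(a)]
\item If \eqref{eq:eb} holds, there is $\bar R$ such that, for every $R\ge\bar R$ and every $\z^0$ close enough to $\z^*$, the sequence $\{\z^t\}$ converges Q-superlinearly to a point $\z^\infty\in\cZ$. Moreover, $\varrho(\z^{t+1})\le\varrho(\z^t)/2$ for all $t$, and $\|\z^\infty-\z^0\|_\Lambda\le3\varrho(\z^0)$.
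\item If in addition the Hessians are Lipschitz, the convergence is Q-quadratic.
\item Conversely, suppose that for some $R\ge1$ and $\theta<1$ we have $\varrho(\z^+)\le\theta\varrho(\z)$ for all $\z$ near $\z^*$. Then \eqref{eq:eb} holds.
\end{enumerate}
\end{theorem}

We now restate this for $(\mathtt P_1)$, counting every communication round.

\begin{corollary}\label{cor:main}
Let Assumptions \ref{as:base} and \ref{as:eb} hold, with $x^*$ a local minimizer of $(\mathtt P_1)$. Run $(\mathtt B_1)$ with any positive step-sizes, $r=2nN$ and $R\ge\bar R$, starting close enough to a point $(\one\otimes x^*,\mu^*,\lambda^*)\in\cZ$. Then there is a local minimizer $x^\infty$ with $f(x^\infty)=f(x^*)$ such that
\[
\lim_{k\to\infty}\ \max_i\|\hat x_{i,k}-x^\infty\|^{1/k}=0 .
\]
If \eqref{eq:sosc} holds, then $x^\infty=x^*$. If the Hessians are Lipschitz, all estimates stay within $\varepsilon$ of $x^\infty$ after
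\[
4nN\log_2\ln(1/\varepsilon)+O(1)\quad\text{rounds, as }\varepsilon\to0.
\]
\end{corollary}
\begin{IEEEproof}
By Proposition \ref{pr:lift}, Theorem \ref{thm:main} applies. The limit has first component $\one\otimes x^\infty$, where $x^\infty$ is feasible and near $x^*$. By Lemma \ref{lem:man}, $\cZ$ is locally a connected $C^1$ manifold. Since $\nabla\mathbf L$ vanishes on it, $f(x^\infty)=\mathbf L(\z^\infty)=\mathbf L(\z^*)=f(x^*)$. Hence $x^\infty$ is a local minimizer. Under \eqref{eq:sosc}, Proposition \ref{pr:sosc} gives $x^\infty=x^*$.

The map $\mathbf M$ is locally Lipschitz and fixes $\z^\infty$, so all states in cycle $t$ are within $O(\|\z^t-\z^\infty\|)$ of $\z^\infty$. A cycle has $4nN$ rounds. Part (a) therefore gives the stated limit. Part (b) gives $\|\z^t-\z^\infty\|=O(\exp(-2^t))$ for a close enough start, and the count of rounds follows.
\end{IEEEproof}

\begin{remark}
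A step of either Lagrangian method of \cite{MB} is a locally Lipschitz map that moves $\z$ by $O(\|\G(\z)\|)$. Suppose that such a method satisfies $\varrho(\z_k)\le C\theta^k\varrho(\z_0)$ for all $\z_0$ near $\z^*$, with $\theta<1$. A fixed number of steps then halves $\varrho$, and \eqref{eq:eb} follows as in the proof of part (c). So $(\mathtt B_1)$ is superlinear wherever those methods are uniformly linear. $\Box$
\end{remark}

\begin{remark}\label{rem:free}
With Lipschitz Hessians, the agents may use $R=t+1$ in cycle $t$, and need not know $\bar R$. By \eqref{eq:move} in the Appendix, the first $\lceil\bar R\rceil$ cycles multiply $\|\z-\z^*\|$ by a bounded factor. Afterwards, \eqref{eq:cycle} shows that $b_t=2C_1(t+1)\varrho(\z^t)$ satisfies $b_{t+1}\le b_t^2$. The convergence proof and the count of rounds then go through for a close enough start. $\Box$
\end{remark}

\section{Analysis of the optimal number of rounds}\label{sec:opt}

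\subsection{Supporting results}

In this section $d=n-m\ge1$. For $a,b>0$, let $\kappa(a,b)$ be the positive solution of $e^{-a/\kappa}+e^{-b/\kappa}=1$. It increases in each argument and is homogeneous of degree one. Define
\[
\kappa^*=\kappa\big(D,\ D+\lceil d/2\rceil\big).
\]

\begin{lemma}\label{lem:kappa}
The ratio of $\kappa^*$ to $(d+D)/\ln(2+d/D)$ lies between two positive absolute constants.
\end{lemma}
\begin{IEEEproof}
The number $y=1/\kappa(1,1+s)$ solves $e^y-1=e^{-sy}$. As $s\to\infty$, we get $y\to0$ and $sy=\ln(1/y)+o(1)$, so $y\sim(\ln s)/s$. The function $y(1+s)/\ln(2+s)$ is thus continuous and positive on $[0,\infty)$, with limit $1$. Finally, $\kappa^*=D/y$ for $s=\lceil d/2\rceil/D\in[d/(2D),d/D]$.
\end{IEEEproof}

\subsection{Lower bound and Algorithm $(\mathtt B_2)$}

The lower bound covers every deterministic algorithm in the model of Section \ref{sec:prob}. Messages, memory and computation are unlimited, the agents may know the graph, and estimates need not be evaluation points.

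\begin{theorem}\label{thm:low}
Fix a connected graph of diameter $D$, a deterministic algorithm, and numbers $\beta>0$ and $0<\kappa<\kappa^*$. Write $x=(u,v)\in\R^d\times\R^m$. There is a problem $(\mathtt P_1)$ with
\begin{equation}\label{eq:hard}
h(x)=v,\qquad f_i(x)=\frac{\|x\|^2}{2N}+\phi_i(u),\qquad\sum_i\|\phi_i\|_{C^3}\le\beta,
\end{equation}
and with a unique minimizer $x^*$, such that for some agent $a$ and some constant $A$,
\[
\|\hat x_{a,k}-x^*\|\ge\exp(-Ae^{k/\kappa})\quad\text{for all }k\ge0.
\]
In particular, accuracy $\varepsilon$ requires at least $\kappa\ln\ln(1/\varepsilon)-O(1)$ rounds.
\end{theorem}

For small $\beta$, these problems have strongly convex local costs, independent linear constraints and $\|x^*\|\le\beta$. The bound therefore holds even under the strongest hypotheses of \cite{MB}, with an arbitrarily good starting point.

\begin{theorem}\label{thm:up}
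Let Assumption \ref{as:base} hold with Lipschitz Hessians. Let $(x^*,\mu^*)\in\cK$ satisfy \eqref{eq:sosc}, with $\nabla h(x^*)$ of full column rank. If $\xi_0$ is close enough to $x^*$, the estimates of $(\mathtt B_2)$ stay within $\varepsilon$ of $x^*$ after at most $6\kappa^*\ln\ln(1/\varepsilon)+O(1)$ rounds.
\end{theorem}

Together with Lemma \ref{lem:kappa}, the two theorems give the following.

\begin{corollary}
On every connected graph, the optimal worst-case number of rounds for the problems of Theorem \ref{thm:up}, from a close enough start and as $\varepsilon\to0$, is
\[
\Theta\Big(\frac{d+D}{\ln(2+d/D)}\,\ln\ln\frac1\varepsilon\Big),
\]
with absolute implied constants.
\end{corollary}

\begin{remark}
For $D\ge d$, the coefficient has order $D$. For bounded $D$ it has order $d/\ln d$, as for centralized secant methods \cite{GSW}. Delay and dimension together can cost more than the sum of these two terms: for $D\approx d/\ln d$, the coefficient has order $d/\ln\ln d$. $\Box$
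\end{remark}

\begin{thebibliography}{99}
\bibitem{ASS} Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
\bibitem{BTd} M. Barr\'e, A. Taylor and A. d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482, 2020.
\bibitem{BI} R. Behling and A. Iusem. The effect of calmness on the solution set of systems of nonlinear equations. \emph{Math. Program.}, 137, 2013.
\bibitem{BWW} R. Brent, S. Winograd and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 20, 1973.
\bibitem{FS} D. Fern\'andez and M. V. Solodov. Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{Gek} E. Gekeler. On the solution of systems of equations by the epsilon algorithm of Wynn. \emph{Math. Comp.}, 26, 1972.
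\bibitem{GSW} A. Griewank, S. Schlenkrich and A. Walther. A quasi-Newton method with optimal r-order without independence assumption. Matheon preprint, 2006.
\bibitem{Hu} W. Hu, P. Xie, Y.-X. Yuan and L. Zhang. Distributed gradient-regularized Newton method: scheduled consensus and $O(\epsilon^{-1})$ global iteration complexity. arXiv:2605.19396, 2026.
\bibitem{IKS} A. F. Izmailov, A. S. Kurennoy and M. V. Solodov. Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption. \emph{Comput. Optim. Appl.}, 60, 2015.
\bibitem{IS} A. F. Izmailov and M. V. Solodov. \emph{Newton-Type Methods for Optimization and Variational Problems}. Springer, 2014.
\bibitem{JN} A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{LF} H. Le Ferrand. The quadratic convergence of the topological epsilon algorithm for systems of nonlinear equations. \emph{Numer. Algorithms}, 3, 1992.
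\bibitem{MB} I. Matei and J. S. Baras. Nonlinear programming methods for distributed optimization. arXiv preprint, July 2017.
\bibitem{NO} A. Nedi\'c and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. \emph{IEEE Trans. Automat. Control}, 54, 2009.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NOv} J. Nocedal and M. L. Overton. Projected Hessian updating algorithms for nonlinearly constrained optimization. \emph{SIAM J. Numer. Anal.}, 22, 1985.
\bibitem{Pol} E. Polak. A globally converging secant method with applications to boundary value problems. \emph{SIAM J. Numer. Anal.}, 11, 1974.
\bibitem{Ren} Z. Ren, L. Wang, H. Su and G. Shi. Distributed nonlinear equality-constrained optimization via feedback linearization and singular perturbation. arXiv:2607.25193, 2026.
\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. arXiv:1702.08704, 2017.
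\bibitem{SdB} D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. In \emph{NIPS}, 2016.
\bibitem{SFS} D. A. Smith, W. F. Ford and A. Sidi. Extrapolation methods for vector sequences. \emph{SIAM Review}, 29, 1987.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. In \emph{American Control Conference}, 2007.
\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg--Marquardt method. \emph{Computing Suppl.}, 15, 2001.
\bibitem{Yao} L. Yao, Y. Yuan, S. Sundaram and T. Yang. Distributed finite-time optimization. In \emph{IEEE Int. Conf. on Control and Automation}, 2018.
\bibitem{ZYB} J. Zhang, K. You and T. Ba\c{s}ar. Distributed adaptive Newton methods with global superlinear convergence. arXiv:2002.07378, 2020.
\end{thebibliography}

\appendix

\subsection{Proofs for the extrapolated Lagrangian method}

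\begin{IEEEproof}[Proof of Lemma \ref{lem:man}]
Let $K=\nabla^2\mathbf L(\z^*)$, and let $P$ be the orthogonal projector on $\Range(K)$. As a map into $\Range(K)$, $P\G$ has a surjective derivative at $\z^*$. So near $\z^*$, the set $\mathcal M=\{\z\mid P\G(\z)=0\}$ is a $C^1$ manifold of dimension $\dim\Null(K)$, and it contains $\cZ$.

Take $\z\in\mathcal M$ and a nearest point $\bar\z\in\cZ$. Since $\G$ is $C^1$ and $(I-P)K=0$,
\[
\G(\z)=(I-P)\big[\G(\z)-\G(\bar\z)-K(\z-\bar\z)\big]=o(\|\z-\bar\z\|)\quad\text{as }\z\to\z^*.
\]
By \eqref{eq:eb}, $\z=\bar\z$ when $\z$ is close enough to $\z^*$. Hence $\cZ=\mathcal M$ locally.

Since $\G$ vanishes on $\cZ$, the tangent space at $\bar\z$ lies in $\Null(\nabla^2\mathbf L(\bar\z))$. By lower semicontinuity of the rank, this nullspace has dimension at most $\dim\Null(K)$. The two spaces therefore coincide, and the rank is constant.
\end{IEEEproof}

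\begin{IEEEproof}[Proof of Proposition \ref{pr:cycle}]
The Lagrangian is affine in the multipliers, so
\[
\nabla^2\mathbf L=\begin{pmatrix}\mathbf H&\mathbf A\\\mathbf A'&0\end{pmatrix},\qquad\mathbf H\in\R^{nN\times nN}.
\]
Each block row has rank at most $nN$. The constant rank $r_0$ in Lemma \ref{lem:man} thus satisfies $r_0\le2nN\le r$.

For $\bar\z\in\cZ$ near $\z^*$, the matrix $\mathbf B=\Lambda\nabla^2\mathbf L(\bar\z)$ is self-adjoint for the inner product of $\|\cdot\|_\Lambda$. It has exactly $r_0$ nonzero eigenvalues $b_1,\ldots,b_{r_0}$, counted with multiplicity. By continuity of eigenvalues, they are bounded and bounded away from zero, uniformly in $\bar\z$. Define
\[
q(s)=\prod_{j=1}^{r_0}\frac{s-1+b_j}{b_j}=\sum_{j=0}^rq_js^j .
\]
Then $\sum_jq_j=q(1)=1$, and $\sum_j|q_j|\le\prod_j(1+|1-b_j|)/|b_j|\le\bar R$ for a constant $\bar R$ independent of $\bar\z$. The matrix $q(I-\mathbf B)$ vanishes on $\Range(\mathbf B)$.

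Now let $\z$ be near $\z^*$ and let $\bar\z$ be as in the statement, so that $\bar\z$ is also near $\z^*$. Put $\mathbf e=\z-\bar\z$ and $\varrho=\|\mathbf e\|_\Lambda$. In the same inner product, $\mathbf e$ is orthogonal to the tangent space of $\cZ$ at $\bar\z$, which is $\Null(\mathbf B)$. Hence $\mathbf e\in\Range(\mathbf B)$ and $q(I-\mathbf B)\mathbf e=0$.

The maps $\mathbf M^k$, $0\le k\le2r$, are $C^1$, fix $\bar\z$, and have derivative $(I-\mathbf B)^k$ there. Let $\omega_0$ be a common modulus of continuity of their derivatives on a fixed closed ball around $\z^*$. It can be taken linear if the Hessians are Lipschitz. The states $\z_k=\mathbf M^k(\z)$ satisfy
\[
\|\z_k-\bar\z-(I-\mathbf B)^k\mathbf e\|_\Lambda\le\varrho\,\omega_0(\varrho),\qquad0\le k\le2r.
\]
Combining them with the weights $q_j$ cancels the linear terms:
\[
\Big\|\sum_{j=0}^rq_j\z_{k+j}-\bar\z\Big\|_\Lambda\le\bar R\varrho\,\omega_0(\varrho),\qquad0\le k\le r.
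\]
For $R\ge\bar R$, apply Lemma \ref{lem:ext} to each coordinate, taking for $\bar y$ the corresponding coordinate of $\bar\z$. By equivalence of norms, this gives \eqref{eq:cycle} with $\omega$ a multiple of $\omega_0$ that does not depend on $R$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
For (a) and (b), fix $R\ge\bar R$. Choose $\delta>0$ such that $R\omega(\delta)\le1/2$ and $\mathcal U$ contains the closed $\|\cdot\|_\Lambda$-ball of radius $4\delta$ around $\z^*$. Let $\|\z^0-\z^*\|_\Lambda\le\delta$, and put $\varrho_t=\varrho(\z^t)$. As long as $\z^t\in\mathcal U$ and $\varrho_t\le\delta$, inequality \eqref{eq:cycle} gives
\[
\varrho_{t+1}\le R\varrho_t\omega(\varrho_t)\le\varrho_t/2,\qquad\|\z^{t+1}-\z^t\|_\Lambda\le\tfrac32\varrho_t .
\]
The total displacement is at most $3\varrho_0\le3\delta$, so by induction these bounds hold for all $t$. The sequence is Cauchy, its limit $\z^\infty$ lies in the closed set $\cZ$, and $\eta_t=\|\z^t-\z^\infty\|_\Lambda$ satisfies $\varrho_t\le\eta_t\le3\varrho_t$. Consequently $\eta_{t+1}\le3R\,\eta_t\,\omega(\eta_t)$, which proves (a) and (b).

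For (c), recall that $\mathbf M$ is locally Lipschitz and $\mathbf M(\z)-\z=-\Lambda\G(\z)$. Hence $\mathbf M^k(\z)-\z=O(\|\G(\z)\|)$ for $k\le r$ and $\z$ near $\z^*$. Lemma \ref{lem:ext} with $q=(1,0,\ldots,0)$ and $\bar y=y_0$ yields a constant $C_2$ such that, for every $R\ge1$,
\begin{equation}\label{eq:move}
\|\z^+-\z\|_\Lambda\le C_2R\|\G(\z)\|.
\end{equation}
Thus $\varrho(\z)\le\varrho(\z^+)+C_2R\|\G(\z)\|\le\theta\varrho(\z)+C_2R\|\G(\z)\|$, and \eqref{eq:eb} follows.
\end{IEEEproof}

\subsection{Proofs for the optimal number of rounds}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
Choose agents $a,b$ at distance $D$, and put $\phi_i=0$ for all other agents. We build $\phi_a$ and $\phi_b$ while the algorithm runs, as sums of random perturbations that preserve all earlier evaluations. Each perturbation moves the minimizer by an amount that the opposite agent cannot learn in time.

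\emph{Step 1: scales.} We may assume $\beta\le1/(10\sqrt d)$. Put $q=\lceil d/2\rceil$ and $\sigma=e^{1/\kappa}$. Since $\kappa<\kappa^*$, there is $\gamma>0$ with
\[
1+\gamma<\sigma,\qquad\vartheta:=1-(1+\gamma)(\sigma^{-D}+\sigma^{-D-q})>0.
\]
Let $\epsilon\in(0,1)$. For integers $k\ge-D-q$, define $\epsilon_k=\epsilon^{\sigma^k}$ and $\delta_k=\epsilon_k^{1+\gamma}$. For $k\ge0$, define $\rho_k=\delta_{k-D-q}/2$ and $Q_k=2^{k+4}$. Note that $\epsilon_k/(\delta_{k-D}\rho_k)=2\epsilon_k^\vartheta$. Take $\epsilon$ so small that
\begin{equation}\label{eq:scales}
3\sum_{l>k}\epsilon_l\le\beta\delta_k\ \ (k\ge-D-q),\qquad
4dQ_k\delta_k\le\epsilon_k\ \ (k\ge0),\qquad
4C_0\sum_{k\ge0}\epsilon_k^\vartheta\le\beta .
\end{equation}
Here $C_0$ is the constant in (ii) below, which does not depend on $\epsilon$. The first inequality implies $\delta_{k-D}\le\rho_k$.

\emph{Step 2: perturbations.} For $i\in\{a,b\}$ and $k\ge0$, let the vectors $\zeta_{i,k}$ be independent and uniform on the grids $(Q_k\sqrt d)^{-1}\{1,\ldots,Q_k\}^d$. Then $\|\zeta_{i,k}\|\le1$. We define functions $\psi_{i,k}$ on $\R^d$, and let $c_k$ be the minimizer of
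\[
\Phi_k(u)=\tfrac12\|u\|^2+\sum_{0\le l\le k}\big(\psi_{a,l}(u)+\psi_{b,l}(u)\big).
\]
Let $u_{i,l}$ be the $u$-part of the evaluation point of agent $i$ in round $l$. Let $V_{i,l}$ be the affine hull of the points $u_{i,j}$ with $\max(0,l-q+1)\le j\le l$, and let $P_{i,l}$ be the orthogonal projector on its normal space. For $l<0$, we have $c_l=0$ and $V_{i,l}=\emptyset$, and we set $P_{i,l}=I$. The distance to the empty set is $+\infty$.

To define $\psi_{i,k}$, abbreviate $c=c_{k-D}$, $V=V_{i,k-D}$ and $g=\epsilon_kP_{i,k-D}\zeta_{i,k}$. Call $(i,k)$ \emph{active} if
\[
\|c-V\|\ge\delta_{k-D}\quad\text{and}\quad\|u_{i,l}-c\|\ge\rho_k\ \text{ for }0\le l\le k-D-q.
\]
If $(i,k)$ is not active, put $\psi_{i,k}=0$. Otherwise put $\psi_{i,k}(u)=\chi((u-c)/\rho_k)\,\pi(u)$. Here $\chi$ is a fixed smooth function that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$, and $\pi$ is defined as follows.
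\begin{itemize}
\item If $\|c-V\|\ge\rho_k$, then $\pi(u)=g'(u-c)$.
\item Otherwise, let $\bar c$ be the projection of $c$ on $V$ and let $w=c-\bar c$. Using Powell's symmetric secant formula, set
\[
\pi(u)=\tfrac12(u-\bar c)'H(u-\bar c),\qquad H=\frac{gw'+wg'}{\|w\|^2}-\frac{(g'w)\,ww'}{\|w\|^4}.
\]
\end{itemize}
In the second case, $Hw=g$ and $\|H\|\le3\|g\|/\delta_{k-D}$. Also, $\pi$ and $\nabla\pi$ vanish on $V$, because $g$ and $w$ are normal to $V$. The perturbation has three properties.
\begin{enumerate}[(i)]
\item $\psi_{i,k}$ and its gradient vanish at $u_{i,l}$ for all $l\le k-D$. Indeed, such a point is either at distance at least $\rho_k$ from $c$, or it lies in $V$ and we are in the second case.
\item $\|\psi_{i,k}\|_{C^3}\le C_0\epsilon_k/(\delta_{k-D}\rho_k)$, where $C_0$ depends only on $\chi$. Indeed, for $\|u-c\|\le\rho_k$ the $j$th derivative of $\pi$ is $O(\epsilon_k\rho_k^{2-j}/\delta_{k-D})$. This uses $\delta_{k-D}\le\rho_k$ in the first case and $\|u-\bar c\|\le2\rho_k$ in the second. The product rule and $\rho_k\le1$ give the bound.
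\item If $(i,k)$ is active, then $\psi_{i,k}$ is linear in $g$, and $\|\nabla\psi_{i,k}(u)-g\|\le3\beta\|g\|$ for $\|u-c\|\le\beta\delta_{k-D}$. Indeed, on this ball the gradient is $g$ or $g+H(u-c)$.
\end{enumerate}
By (ii) and \eqref{eq:scales}, the $C^3$ norms of all the perturbations sum to at most $\beta$. Hence $\|\nabla^2\Phi_k-I\|\le\beta$, and $c_k$ is well defined.

The construction proceeds in the following order. The $\psi_{i,k}$ with $k<D$ are defined before round $0$. The evaluations of round $l$ use $\sum_{k<l+D}\psi_{i,k}$ in place of $\phi_i$. After round $l$, we define $\psi_{a,l+D}$ and $\psi_{b,l+D}$. By (i), this run coincides with the run on the fixed problem \eqref{eq:hard} with $\phi_i=\sum_{k\ge0}\psi_{i,k}$.

\emph{Step 3: motion of the minimizer.} We claim that $\|c_k-c_{k-1}\|\le3\epsilon_k$ for $k\ge0$. If this holds for smaller indices, then $\|c_{k-1}-c_{k-D}\|\le\beta\delta_{k-D}$ by \eqref{eq:scales}. By (iii), $\|\nabla\Phi_k(c_{k-1})\|\le2(1+3\beta)\epsilon_k$. Strong convexity gives $\|c_k-c_{k-1}\|\le2(1+3\beta)\epsilon_k/(1-\beta)\le3\epsilon_k$, as claimed. Thus $c_k$ has a limit $c_\infty$, and for every choice of the $\zeta$'s,
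\begin{equation}\label{eq:drift}
\|c_l-c_k\|\le\beta\delta_k,\qquad -D\le k\le l\le\infty,\quad k<\infty .
\end{equation}
The gradients $\nabla\Phi_k$ converge uniformly, so the unique minimizer of \eqref{eq:hard} is $x^*=(c_\infty,0)$.

\emph{Step 4: delay.} Fix $k\ge0$, and vary $\zeta_{b,k}$ while all other $\zeta$'s stay fixed. The rounds up to $k-D$ are unaffected. So are all perturbations of index at most $k$ other than $\psi_{b,k}$, the points $c_l$ with $l<k$, the set $V_{b,k-D}$, and whether $(b,k)$ is active.

We claim that for each $l\le k$, agents at distance at least $l-k+D$ from $b$ have unaffected states at the start of round $l$. For $l\le\max(0,k-D+1)$ this is true of all agents. Suppose that it holds up to some $l$ with $\max(0,k-D+1)\le l<k$, and take an agent at distance at least $l+1-k+D$ from $b$. This agent and its neighbors differ from $b$, and they start round $l$ in unaffected states. Their evaluations are unaffected too. For agents other than $a$, the functions are fixed. For $a$, the perturbations in use depend only on its earlier evaluation points, on the $\zeta_{a,j}$, and on the $c_j$ with $j<l$. Their messages are therefore unaffected, and the claim follows for $l+1$.

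Since $a$ is at distance $D$ from $b$, neither $V_{a,k}$ nor the $u$-part $\hat u_{a,k}$ of $\hat x_{a,k}$ depends on $\zeta_{b,k}$.

\emph{Step 5: a near hit is unlikely.} Let $E_{a,k}$ be the event that $(b,k)$ is active and $c_k$ is at distance less than $\delta_k$ from $V_{a,k}\cup\{\hat u_{a,k}\}$. Define $E_{b,k}$ symmetrically. Fix all $\zeta$'s except $\zeta_{b,k}$, and suppose that $(b,k)$ is active.

The sets $V_{a,k}$ and $V_{b,k-D}$ are now fixed. Each has dimension at most $q-1$, and $2(q-1)<d$. So they have a common unit normal $\nu$. Choose $j$ with $|\nu_j|\ge1/\sqrt d$. Consider two values of $\zeta_{b,k}$ that differ only in coordinate $j$, by $s\ne0$. The difference $\Delta$ of their vectors $g$ satisfies
\[
\|\Delta\|\le\epsilon_k|s|,\qquad|\nu'\Delta|\ge\epsilon_k|s|/\sqrt d .
\]
Let $c_k$ and $\tilde c_k$ be the two minimizers, and let $\Phi_k$ belong to the first value. By the linearity in (iii), by \eqref{eq:drift}, and by the bound on $\nabla^2\Phi_k$,
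\[
\|\nabla\Phi_k(\tilde c_k)+\Delta\|\le3\beta\|\Delta\|,\qquad
\|\nabla\Phi_k(\tilde c_k)-(\tilde c_k-c_k)\|\le\beta\|\tilde c_k-c_k\|.
\]
These imply $\|\tilde c_k-c_k\|\le2\|\Delta\|$, and then $\|\tilde c_k-c_k+\Delta\|\le5\beta\|\Delta\|$. Hence
\[
|\nu'(\tilde c_k-c_k)|\ge\frac{\epsilon_k|s|}{2\sqrt d}\ge\frac{\epsilon_k}{2dQ_k}\ge2\delta_k .
\]
The function $u\mapsto\nu'u$ takes at most two values on $V_{a,k}\cup\{\hat u_{a,k}\}$. So on each grid line in direction $j$, at most two of the $Q_k$ points lead to $E_{a,k}$. Thus $\Pr(E_{a,k})\le2/Q_k$, and the same holds for $E_{b,k}$. These bounds sum to $1/2$ over both agents and all $k$. We fix a choice of the $\zeta$'s for which none of the events occurs.

\emph{Step 6: conclusion.} We show by induction on $k$ that every pair $(i,k)$ is active. This is immediate for $k<D$. Let $k\ge D$, and suppose that all pairs of smaller index are active. Since no event occurs, $\|c_l-V_{i,l}\|\ge\delta_l$ for $0\le l<k$ and $i\in\{a,b\}$. The case $l=k-D$ is the first condition for activity. For $0\le l\le k-D-q$ we have $u_{i,l}\in V_{i,l}$, so \eqref{eq:drift} gives $\|u_{i,l}-c_{k-D}\|\ge(1-\beta)\delta_l\ge\rho_k$. This is the second condition.

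It follows that $\|\hat u_{a,k}-c_k\|\ge\delta_k$ for all $k\ge0$. By \eqref{eq:drift},
\[
\|\hat x_{a,k}-x^*\|\ge(1-\beta)\delta_k\ge\exp(-A\sigma^k),\qquad A=1+(1+\gamma)\ln(1/\epsilon),
\]
which is the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:up}]
Near $x^*$, the maps $\Pi$, $Z$ and $\mu(\cdot)$ are Lipschitz, and $\mu(x^*)=\mu^*$. For $\xi_0$ near $x^*$, the columns of $Z(x^*)$ form a nearly orthonormal basis of $\Null(\nabla h(x^*)')$. By full rank and \eqref{eq:sosc}, the matrix $J_*=[\nabla h(x^*),WZ(x^*)]'$ is invertible, and its inverse is bounded uniformly in $\xi_0$. Since $Z(x)'\nabla f(x)=Z(x)'\nabla_x\cL(x,\mu^*)$,
\[
\Psi(x)=J_*(x-x^*)+O(\|x-x^*\|^2).
\]
In particular, $x^*$ is the only nearby point at which the algorithm can stop.

Let $\eta_t=\|\xi_t-x^*\|$. Take $t>\ell$, and suppose that $\eta_0\ge\cdots\ge\eta_t$. For $1\le s\le t$ we have $\theta_s=O(\eta_{s-1})$, so the quotient \eqref{eq:dq} from epoch $s$ equals $WZ_j(x^*)+O(\eta_{s-1})$. Hence $J_t=J_*+O(\eta_{t-\ell-1})$. For small $\eta_0$, the matrix $J_t$ is invertible, and \eqref{eq:B2} gives
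\[
\eta_{t+1}\le C\eta_t\eta_{t-\ell-1},
\]
with $C$ independent of $t$ and $\xi_0$. If $C\eta_0\le e^{-1}$, then $\eta_{t+1}\le\eta_t$, so this inequality holds for all $t>\ell$.

The numbers $a_t=-\ln(C\eta_t)$ satisfy $a_t\ge1$ for $t\le\ell+1$, and $a_{t+1}\ge a_t+a_{t-\ell-1}$ for $t>\ell$. With $\kappa_0=\kappa(1,\ell+2)$, induction gives $a_t\ge\exp((t-\ell-1)/\kappa_0)$. Accuracy $\varepsilon$ is therefore reached after $(D+1)\kappa_0\ln\ln(1/\varepsilon)+O(1)$ rounds. Finally, $D+1\le2D$ and $\ell+2\le d/D+3$, so
\[
(D+1)\kappa_0\le\kappa(2D,\,6D+2d)\le\kappa\big(6D,\,6D+6\lceil d/2\rceil\big)=6\kappa^* .
\]
\end{IEEEproof}

\end{document}
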